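# Anchoring Jobs with Finite Notice in Robust Project Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In anchor-robust project scheduling, a starting time is either guaranteed from the outset or not at all. We ask what happens when the starting time of job $j$ only has to be announced $\tau_j$ time units ahead. For positive processing times and any bounded down-monotone uncertainty set, we characterize the feasible baseline schedules of this multi-stage problem by difference constraints. If the notices take $K$ distinct positive values, the worst-case longest path values determine the minimum makespan within a factor $K$. In particular, for $K=1$ the known compact formulation stays exact once its coefficients are truncated. No better factor follows from these values. For every fixed $K\ge2$, beating the factor $K$ is NP-hard when the uncertainty set is the down-closure of a list of scenarios.

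**Keywords:** project scheduling, multi-stage robust optimization, anchored decisions, notice periods, mixed-integer programming.

## 1 Introduction

A subcontractor or a crane has to be booked before the job that needs it, but rarely before the whole project begins. Two weeks of notice may be enough for one job, and three months for another. Meanwhile the project advances, and the decision maker learns which jobs were late. A guarantee given at short notice should therefore be cheaper than one given at the outset.

The Anchor-Robust Project Scheduling Problem (AnchRob) of (Bendotti *et al.* 2023) covers the two extreme cases. Anchored jobs keep their baseline dates for all disruptions in an uncertainty set $\Delta$, and the other jobs move freely. A compact formulation $\mathcal F_{zh}$ is given in (Pass-Lanneau *et al.*) and studied further in (Bendotti *et al.* 2021). Its notable feature is that it reads $\Delta$ only through the worst-case longest path values $L_\Delta(i,j)$. We ask which baseline schedules are feasible when each job has its own notice period, and whether the values $L_\Delta(i,j)$ still suffice to find them.

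The closest multi-stage results concern temporal networks with uncertainty, where durations vary in independent intervals. There a notice can be modelled as an extra event at a fixed distance before the job. Feasibility is then dynamic controllability (Morris *et al.* 2001), which is decidable in cubic time (Morris 2014). The truncated lags used below are analogous to the wait constraints of that theory. Delayed observations are treated in (Bhargava *et al.* 2018), and disjunctive constraints make dynamic controllability PSPACE-complete (Bhargava and Williams 2019). Our information model, in which only completions are observed, is that of (Cohen *et al.* 2021) for parallel machines. Commitment in multi-stage models has also been expressed by limiting the number of revisions of a plan (Wang *et al.* 2026). To our knowledge, notice periods have not been analysed for general uncertainty sets.

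**Contributions.** Throughout, nominal processing times are positive and $\Delta$ is bounded and down-monotone. Let $K$ be the number of distinct positive notice values.

- The feasible baseline schedules are the solutions of an explicit system of difference constraints (Theorem 1). Hence deadline feasibility is in coNP for polytopes and for scenario lists, although the number of stages is unbounded.
- Replacing $L_\Delta(i,j)$ by $\min\{L_\Delta(i,j),\,p_i+\tau_j\}$ in $\mathcal F_{zh}$ gives an exact formulation if $K=1$. In general it loses at most a factor $K$ on the makespan, and an explicit policy achieves this (Theorem 2).
- The factor $K$ is optimal in two senses. Two uncertainty sets with the same values $L_\Delta(i,j)$ can have minimum makespans whose ratio is arbitrarily close to $K$ (Theorem 3). For scenario lists and fixed $K\ge2$, approximating the minimum makespan within $K-\varepsilon$ is NP-hard (Theorem 4).

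The only external result used in the proofs, apart from linear programming, is the PCP theorem.

## 2 Project scheduling with notice periods

Let $J$ be a set of $n$ jobs and $G$ an acyclic precedence graph on $J\cup\{s,t\}$, with source $s$ and sink $t$. Write $i\prec j$ if $i\neq j$ and $G$ has an $i$–$j$ path. A *pair* $(i,j)$ always satisfies $i\in J$, $j\in J\cup\{t\}$ and $i\prec j$. Job $i$ has nominal processing time $p_i>0$. A schedule of $G(p)$ is a vector $x\geq0$ with $x_s=0$ and $x_j-x_i\ge p_i$ for all pairs.

The uncertainty set $\Delta\subseteq\mathbb R_+^J$ is nonempty, bounded and *down-monotone*: if $0\le\delta'\le\delta\in\Delta$, then $\delta'\in\Delta$. This is slightly stronger than the assumption of (Pass-Lanneau *et al.*), where entries may only be set to zero. A *scenario list* stands for the set of nonnegative vectors dominated by a member of the list. Let $L_\delta(i,j)$ be the length of a longest $i$–$j$ path when each arc $(k,l)$ has length $p_k+\delta_k$, and let $L_\Delta(i,j)=\sup_{\delta\in\Delta}L_\delta(i,j)$.

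Each job has a *notice* $\tau_j\in[0,\infty]$, and $\tau_t=0$. Consider a map $x$ that assigns a schedule $x(\delta)$ of $G(p+\delta)$ to every $\delta\in\Delta$. Its completion times are $C_i(\delta)=x_i(\delta)+p_i+\delta_i$. Write $\delta\sim_u\delta'$ if the same completions are observed up to time $u$, that is,

$$C_i(\delta)=C_i(\delta')\quad\text{for every } i \text{ with }\min\{C_i(\delta),C_i(\delta')\}\le u .$$

This always holds for $u\le0$, including $u=-\infty$. The map $x$ is a *$\tau$-policy* if, for all $j,\delta,\delta'$,

$$\delta\sim_{x_j(\delta)-\tau_j}\delta'\quad\Longrightarrow\quad x_j(\delta')=x_j(\delta).$$

Thus the starting time of $j$ is determined by what has been observed $\tau_j$ time units earlier. A job with notice $\infty$ is anchored, and notice $0$ is ordinary non-anticipativity. The *baseline* of the policy is $x(0)$. We denote by $M^*$ the minimum baseline makespan $x_t(0)$ over all $\tau$-policies.

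For $H\subseteq J$, let $\tau^H$ equal $\tau$ on $H$ and $0$ elsewhere. Given weights $a\ge 0$ and a deadline $M$, problem (NoticeRob) asks for a maximum-weight set $H$ that admits a $\tau^H$-policy with baseline makespan at most $M$.

**Example.** Take a chain of five unit jobs with $\tau_3=1$, $\tau_5=\infty$ and no other notice. Jobs 1, 2 and 4 may each be one unit late, but at most two of them are. Then $L_\Delta(1,5)=6$, yet job 5 cannot be anchored before time 7. Indeed, suppose that job 1 is late. Job 2 may still be late, so the notice of job 3 costs one unit even if job 2 finishes on time. After that, job 4 may be late. Three units are lost with only two deviations.

**Lemma 1.** *Let $x$ be a $\tau$-policy. If $x_i(\delta)+p_i+\min\{\delta_i,\delta'_i\}>u$ for every $i$ with $\delta_i\ne\delta'_i$, then $\delta\sim_u\delta'$.*

*Proof.* Otherwise, among the jobs with $C_i(\delta)\ne C_i(\delta')$, choose $i$ minimizing $v=\min\{C_i(\delta),C_i(\delta')\}$. Then $v\le u$, and $\delta\sim_w\delta'$ for all $w<v$. As $p_i>0$, job $i$ starts before $v$ in one of the two scenarios, so $x_i(\delta)=x_i(\delta')$. Hence $\delta_i\ne\delta_i'$ and $v=x_i(\delta)+p_i+\min\{\delta_i,\delta_i'\}>u$, a contradiction. ∎

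## 3 A characterization of baseline schedules

### 3.1 Lags

For $\sigma\in\Delta$, let $\sigma[i,d]$ be the vector equal to $\sigma$ on $\{l: l\prec i\}$, to $d$ on $i$, and to $0$ elsewhere. By induction on the number of jobs between $i$ and $j$, define for every pair

$$\Lambda_\sigma(i,j)=\sup_{\substack{d\ge\sigma_i\\ \rho=\sigma[i,d]\in\Delta}}\ \max\Big\{p_i+d,\ \max_{i\prec k\prec j}\big(b_\rho(i,k)+\Lambda_\rho(k,j)\big)\Big\},\tag{1}$$

$$b_\sigma(i,j)=\min\{\Lambda_\sigma(i,j),\ p_i+\sigma_i+\tau_j\}.\tag{2}$$

The choice $d=\sigma_i$ is always allowed, and all these values are bounded.

Here $\sigma$ represents the overruns observed so far, and $\Lambda_\sigma(i,j)$ is the largest distance from $i$ to $j$ that further overruns can force. Equation (2) expresses a choice. Either $j$ is announced before $i$ is due, and must cover that distance, or the decision maker waits for $i$ and then gives notice.

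**Lemma 2.** *Let $\sigma\le\sigma'$ be in $\Delta$ and let $(i,j)$ be a pair.*

1. *$\Lambda_\sigma(i,j)\ge b_\sigma(i,j)\ge p_i+\sigma_i$.*
2. *$\Lambda_{\sigma'}(i,j)\le\Lambda_\sigma(i,j)$.*
3. *$b_\sigma(i,k)+\Lambda_{\sigma'}(k,j)\le\Lambda_\sigma(i,j)$ whenever $i\prec k\prec j$.*

*Proof.* Item 1 is immediate.

For item 2, use the same induction as in the definition. If $d$ is allowed for $\sigma'$, it is allowed for $\sigma$, since $\rho=\sigma[i,d]\le\rho'=\sigma'[i,d]$. By induction $\Lambda_{\rho'}(i,k)\le\Lambda_\rho(i,k)$ and $\Lambda_{\rho'}(k,j)\le\Lambda_\rho(k,j)$. As $\rho_i=\rho'_i$, we also have $b_{\rho'}(i,k)\le b_\rho(i,k)$.

For item 3, take $\rho=\sigma[i,\sigma_i]$ in (1). Then $b_\rho(i,k)=b_\sigma(i,k)$, and $\Lambda_\rho(k,j)\ge\Lambda_{\sigma'}(k,j)$ by item 2. ∎

Iterating item 3 along a chain $i=k_0\prec\dots\prec k_m\prec j$ gives

$$\Lambda_\sigma(i,j)\ \ge\ \sum_{q<m}b_\sigma(k_q,k_{q+1})+p_{k_m}+\sigma_{k_m}.\tag{3}$$

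Together with items 1 and 2, this yields $\Lambda_0(i,j)\ge L_\Delta(i,j)$.

**Theorem 1.** *A schedule $z$ of $G(p)$ is the baseline of a $\tau$-policy if and only if*

$$z_j-z_i\ \ge\ \min\{\Lambda_0(i,j),\ p_i+\tau_j\}\qquad\text{for every pair }(i,j).\tag{4}$$

*In that case, one policy with baseline $z$ minimizes $\sup_\delta x_j(\delta)$ for all $j$ simultaneously. The minimum is $\max\{z_j,\ \max_{i\prec j}(z_i+\Lambda_0(i,j))\}$.*

Thus $M^*$ is the length of a longest chain ending in $t$ for the lags $b_0$. The earliest solution of (4) is optimal both for the baseline makespan and for the worst-case makespan. The proof occupies the next two subsections.

### 3.2 Necessity

Let $x$ be a $\tau$-policy and let $\sigma\in\Delta$ be supported on $\{l:l\preceq i\}$. Put

$$E(\sigma,i)=\{\delta\in\Delta:\ \delta_i\ge\sigma_i,\ \text{and }\delta_l=\sigma_l\text{ unless }i\preceq l\}.$$

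By Lemma 1, every $\delta\in E(\sigma,i)$ satisfies $\sigma\sim_u\delta$ for all $u<C_i(\sigma)$. In particular $x_i(\delta)=x_i(\sigma)$. We prove, by induction on the number of jobs between $i$ and $j$, that

$$\text{(a)}\ \sup_{\delta\in E(\sigma,i)}x_j(\delta)\ge x_i(\sigma)+\Lambda_\sigma(i,j),\qquad \text{(b)}\ \ x_j(\sigma)\ge x_i(\sigma)+b_\sigma(i,j).$$

For (a), let $\rho=\sigma[i,d]$ be as in (1). Then $\rho\in E(\sigma,i)$, so $x_j(\rho)\ge x_i(\sigma)+p_i+d$. If $i\prec k\prec j$, then $E(\rho,k)\subseteq E(\sigma,i)$. Applying (a) to $(k,j)$ and (b) to $(i,k)$ gives

$$\sup_{\delta\in E(\rho,k)}x_j(\delta)\ \ge\ x_k(\rho)+\Lambda_\rho(k,j)\ \ge\ x_i(\sigma)+b_\rho(i,k)+\Lambda_\rho(k,j).$$

This proves (a).

For (b), there is nothing to prove if $x_j(\sigma)\ge C_i(\sigma)+\tau_j$. Otherwise $x_j(\sigma)-\tau_j<C_i(\sigma)$. Then $x_j$ equals $x_j(\sigma)$ on all of $E(\sigma,i)$, and (a) applies.

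For $\sigma=0$, statement (b) is (4), and (a) gives the lower bound on $\sup_\delta x_j(\delta)$.

### 3.3 Sufficiency

Let $z$ satisfy (4). Number the jobs $1,\dots,n$ in topological order and set $t=n+1$. We define $x_1,x_2,\dots$ in turn, so that $x_k(\delta)$ depends only on $\delta_1,\dots,\delta_{k-1}$. Assume that $x_1,\dots,x_{j-1}$ form a $\tau$-policy, with baseline $z$, for the subproject $I=\{1,\dots,j-1\}$. Below, $\sim$ refers to completions in $I$ only.

For $u\in\mathbb R$, let $\delta^u\in\Delta$ record the overruns observed by time $u$:

$$\delta^u_i=\min\{\delta_i,\ (u-x_i(\delta)-p_i)^+\}\quad(i\in I),\qquad \delta^u_i=0\quad(i\notin I).$$

The vector $\delta^u$ is nondecreasing in $u$. By Lemma 1, $\delta\sim_w\delta^u$ for all $w<u$. We use three facts, for $i\in I$.

- **(F1)** If $r\le u$, then $C_i(\delta)\ge r$ if and only if $C_i(\delta^u)\ge r$. Indeed, if one of the two is below $r$, they are equal.
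- **(F2)** $(\delta^u)^r=\delta^{\min\{u,r\}}$. Indeed, if $x_i(\delta)<u$, then $x_i(\delta^u)=x_i(\delta)$ and the identity is immediate at $i$. Otherwise both sides vanish at $i$.
- **(F3)** If $\delta\sim_u\delta'$ and $r\le u$, then $\delta^r=\delta'^{\,r}$, and $C_i(\delta)\ge r$ if and only if $C_i(\delta')\ge r$. Indeed, if $i$ starts by time $u$ in one scenario, it starts at the same time in both. It then either has the same deviation in both or is unfinished at $u$ in both.

Define

$$x_j(\delta)=\max\Big\{z_j,\ \sup_{i\prec j,\ r\le C_i(\delta)}\theta_j(\delta,i,r)\Big\},\qquad \theta_j(\delta,i,r)=x_i(\delta^r)+b_{\delta^r}(i,j).\tag{5}$$

The term $\theta_j(\delta,i,r)$ involves only $\delta_1,\dots,\delta_i$, so it does not change when $I$ grows. By (F1) and (F2), for $k\in I$ the value $x_k(\delta^v)$ is given by the formula for $x_k(\delta)$ restricted to $r\le v$.

*Step 1: feasibility and baseline.* For $r=C_i(\delta)$ we have $x_i(\delta^r)=x_i(\delta)$ and $\delta^r_i=\delta_i$. Hence $x_j(\delta)\ge C_i(\delta)$ by Lemma 2. For $\delta=0$ every term equals $z_i+b_0(i,j)\le z_j$, so $x_j(0)=z_j$.

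*Step 2: a potential.* With $\max\emptyset=-\infty$, let

$$\Phi_\delta(u)=\max\{x_k(\delta^u)+\Lambda_{\delta^u}(k,j):\ k\prec j,\ C_k(\delta)\ge u\}.$$

We claim that $\Phi_\delta$ is nonincreasing. Fix $u$. We show by induction on $k\prec j$ that

$$x_k(\delta^v)+\Lambda_{\delta^v}(k,j)\le\Phi_\delta(u)\qquad\text{whenever }u\le v\le C_k(\delta).$$

The value $x_k(\delta^v)$ is the supremum of $x_k(\delta^u)$ and of the terms $\theta_k(\delta,i,r)$ with $i\prec k$ and $u<r\le\min\{v,C_i(\delta)\}$. For the former, item 2 of Lemma 2 gives

$$x_k(\delta^u)+\Lambda_{\delta^v}(k,j)\le x_k(\delta^u)+\Lambda_{\delta^u}(k,j)\le\Phi_\delta(u).$$

For the latter, item 3 and the induction hypothesis for $i$ give

$$x_i(\delta^r)+b_{\delta^r}(i,k)+\Lambda_{\delta^v}(k,j)\le x_i(\delta^r)+\Lambda_{\delta^r}(i,j)\le\Phi_\delta(u).$$

The claim follows. Since $b\le\Lambda$, every term of (5) with $r\ge u$ is at most $\Phi_\delta(u)$.

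*Step 3: notice.* Let $\delta\sim_w\delta'$ with $w=x_j(\delta)-\tau_j$. There are finitely many jobs, so $\delta\sim_u\delta'$ for some real $u>w$. If $i\prec j$ and $C_i(\delta)\ge u$, then (F1) gives

$$x_i(\delta^u)+p_i+\delta^u_i+\tau_j\ \ge\ u+\tau_j\ >\ x_j(\delta)\ \ge\ \theta_j(\delta,i,u).$$

So the minimum defining $b_{\delta^u}(i,j)$ is attained by $\Lambda_{\delta^u}(i,j)$. Therefore $\Phi_\delta(u)$ is the largest term of (5) with $r=u$.

By (F3), the terms with $r\le u$ are the same for $\delta$ and $\delta'$, and $\Phi_\delta(u)=\Phi_{\delta'}(u)$. By Step 2, the terms with $r>u$ can be dropped in both scenarios. Hence $x_j(\delta')=x_j(\delta)$, which completes the induction.

*Step 4: worst case.* Terms with $r\le0$ are at most $z_j$. The others are at most $\Phi_\delta(0)=\max_{i\prec j}(z_i+\Lambda_0(i,j))$. This completes the proof of Theorem 1. ∎

### 3.4 Evaluating the lags

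**Proposition 1.** *If $\Delta$ is a down-monotone polytope given by linear inequalities, or a scenario list, then deciding whether $M^*\le M$ is in coNP.*

*Proof.* Unfold (1) into a binary tree. A node for $\Lambda_\sigma(i,j)$ chooses $d$. It is either a leaf of value $p_i+d$, or it chooses $k$ and has subtrees for $\Lambda_\rho(i,k)$ and $\Lambda_\rho(k,j)$. If these have values $v_1$ and $v_2$, the node has value $\min\{v_1,p_i+d+\tau_k\}+v_2$. By induction, $\Lambda_\sigma(i,j)$ is the supremum of the values of such trees.

In a topological numbering, each node splits its interval $[i,j]$ at $k$. Hence the trees for the consecutive pairs of a chain have at most $n$ leaves in total.

A certificate for $M^*>M$ consists of a chain, the shapes of its trees and the jobs $k$. For a scenario list it also names, at each node, a scenario that must dominate $\rho$. Every entry of every $\rho$ is then either $0$ or one of the numbers $d$. The constraints on these numbers are linear, and the $b_0$-length of the chain is concave and piecewise linear in them. A linear program of polynomial size decides whether it can exceed $M$. ∎

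The recursion simplifies for the budgeted set of (Bertsimas and Sim 2004), in the form where $0\le\delta\le\hat\delta$ and at most $\Gamma\ge1$ entries are positive. Set $A^\gamma(j,j)=0$ and

$$A^\gamma(i,j)=\max\Big\{p_i,\ \max_{i\prec k\prec j}\big(\min\{A^\gamma(i,k),p_i+\tau_k\}+A^\gamma(k,j)\big),\ p_i+\hat\delta_i+\max_{i\prec k\preceq j}A^{\gamma-1}(k,j)\Big\},$$

where the last term is omitted if $\gamma=0$ or $\hat\delta_i=0$.

**Proposition 2.** *For this budgeted set, $\Lambda_0=A^\Gamma$. Hence $M^*$ is computed with $O(\Gamma n^3)$ operations.*

*Proof.* Let $\sigma$ have $\Gamma-\gamma$ positive entries on $\{l:l\prec i\}$. When $\gamma\ge1$, let $R(i,j)=\max_{i\prec k\preceq j}A^{\gamma-1}(k,j)$. We show inductively that $\Lambda_\sigma(i,j)$ equals $A^\gamma(i,j)$ if $\sigma_i=0$, and $p_i+\hat\delta_i+R(i,j)$ if $\sigma_i>0$.

The choice $d=0$ in (1) gives the first two terms of $A^\gamma(i,j)$. The choice $d=\hat\delta_i>0$ gives at least $p_i+\hat\delta_i+R(i,j)$. No $d>0$ gives more, because

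$$b_\rho(i,k)\le p_i+\hat\delta_i+\min\{R(i,k),\tau_k\}$$

and $\min\{A^{\gamma-1}(l,k),\tau_k\}+A^{\gamma-1}(k,j)\le A^{\gamma-1}(l,j)$ for $i\prec l\preceq k$. ∎

## 4 What worst-case longest paths determine

### 4.1 A truncated formulation

Consider the constraints obtained from (4) by replacing $\Lambda_0$ with $L_\Delta$:

$$z_j-z_i\ \ge\ \min\{L_\Delta(i,j),\ p_i+\tau_j\}\qquad\text{for every pair }(i,j).\tag{6}$$

**Theorem 2.** *Suppose that the notices take at most $K\geq1$ distinct positive values, where $\infty$ counts as a value. Every baseline of a $\tau$-policy satisfies (6). Conversely, if a schedule $z$ satisfies (6), then $Kz$ is the baseline of a $\tau$-policy. This policy is evaluated with $O(n^2)$ operations from $z$, $p$, $\tau$ and the observed completion times.*

*Proof.* The first statement follows from Theorem 1 and $\Lambda_0\ge L_\Delta$.

Let $z$ satisfy (6). Give $j$ *rank* $0$ if $\tau_j=0$, and rank $\kappa$ if $\tau_j$ is the $\kappa$-th smallest positive notice value. Call a pair $(i,j)$ *long* if $z_j-z_i\ge p_i+\tau_j$, and *short* otherwise. By (6), short pairs satisfy $z_j-z_i\ge L_\Delta(i,j)$. If $j$ has rank $0$, every pair $(i,j)$ is long.

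For $j$ of rank $\kappa$, define $x_j(\delta)$ as the maximum of $Kz_j$ and of the following terms:

- (i) if $\kappa=0$, the term $C_i$ for each $i\prec j$;
- (ii) if $\kappa\ge1$, the term $C_i-p_i+\kappa(z_j-z_i)$ for each long pair $(i,j)$;
- (iii) if $\kappa\ge1$, the term $x_i+\kappa(z_j-z_i)$ for each $i\prec j$ of rank at least $\kappa$.

By induction along $\prec$, we have $x(0)=Kz$.

*Notice.* For a long pair, (i) or (ii) gives $C_i\le x_j-\tau_j$. For a job $i$ in (iii) we have $x_i-\tau_i\le x_j-\tau_j$. By induction along $\prec$, all the terms are therefore determined by the completions observed up to time $x_j-\tau_j$.

*Feasibility.* It remains to prove $C_i\le x_j$ for a short pair $(i,j)$. Let $\kappa\ge1$ be the rank of $j$. Follow maximizing terms backwards from $i$. This gives a chain $l_0\prec\dots\prec l_m=i$ in which $x_{l_0}=Kz_{l_0}$ and each $x_{l_r}$ with $r\ge1$ equals a term coming from $l_{r-1}$. If $l_r$ has rank less than $\kappa$, inspection of (i)–(iii) gives

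$$x_{l_r}-x_{l_{r-1}}\ \le\ p_{l_{r-1}}+\delta_{l_{r-1}}+(\kappa-1)(z_{l_r}-z_{l_{r-1}}).\tag{7}$$

Let $q$ be the least index such that $(l_r,j)$ is short for all $r\ge q$ and $l_r$ has rank less than $\kappa$ for all $r>q$. The index $m$ has these properties, so $q$ exists. Write $l=l_q$. Summing (7) over $r>q$, and using that $(l,j)$ is short, we get

$$C_i\ \le\ x_l+L_\Delta(l,j)+(\kappa-1)(z_j-z_l)\ \le\ x_l+\kappa(z_j-z_l).$$

We check that the right-hand side is at most $x_j$.

- If $q=0$, it is at most $Kz_j$.
- If $l$ has rank at least $\kappa$, it is a term of type (iii).
- Otherwise, by minimality of $q$, the job $l'=l_{q-1}$ forms a long pair with $j$. By (7) and $p_{l'}\le z_l-z_{l'}$, we have $x_l\le x_{l'}+\delta_{l'}+\kappa(z_l-z_{l'})$. So the right-hand side is at most the term of type (ii) for $l'$. ∎

Whenever the values $L_\Delta(i,j)$ are available, the earliest solution of (6) thus gives a polynomial-time $K$-approximation of $M^*$, together with a policy. For (NoticeRob), consider the following formulation, with $h_t=0$:

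$$(\mathcal F^\tau_{zh})\qquad\begin{array}{lll}\max&\sum_{j\in J}a_jh_j\\ \text{s.t.}&z_j-z_i\ge L_0(i,j)+\big(\min\{L_\Delta(i,j),p_i+\tau_j\}-L_0(i,j)\big)^+h_j&\text{for every pair }(i,j)\\ &z_s=0,\quad z_t\le M,\quad z\ge0,\quad h\in\{0,1\}^J.\end{array}$$

If $h$ is the incidence vector of $H$, the first family of constraints is equivalent to (6) for $\tau^H$. Theorem 2 gives the following.

**Corollary 1.** *If all positive notices are equal, $\mathcal F^\tau_{zh}$ is a valid formulation of (NoticeRob). With $K$ positive notice values, an optimal solution of $\mathcal F^\tau_{zh}$ has at least the optimal weight of (NoticeRob), and it yields a policy with baseline makespan at most $KM$.*

For $\tau\equiv\infty$ we recover $\mathcal F_{zh}$. Its inequalities for non-anchored jobs $i$ were obtained in (Pass-Lanneau *et al.*) by a dominance argument, and they now have an operational meaning. They select exactly the baselines that can be executed without knowing future deviations.

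### 4.2 The factor $K$ is optimal

**Theorem 3.** *For every $K\ge1$ and $\varepsilon>0$, there are a chain of unit jobs with $K$ positive notice values and two uncertainty sets $\Delta^1\subseteq\Delta^2$ such that $L_{\Delta^1}=L_{\Delta^2}$ and $M^*(\Delta^2)>(K-\varepsilon)M^*(\Delta^1)$.*

**Theorem 4.** *Fix $K\ge2$ and $\varepsilon\in(0,1)$. For scenario lists, it is NP-hard to distinguish $M^*\le M$ from $M^*>(K-\varepsilon)M$. This holds for series-parallel precedence orders, unit nominal processing times, $K$ positive notice values and polynomially bounded integer deviations and notices.*

For scenario lists, $L_\Delta$ is computed by one longest path computation per scenario. So the approximation threshold of $M^*$ is exactly $K$, unless P = NP. Moreover, deciding $M^*\le M$ is coNP-complete for $K\ge2$, by Proposition 1 and the reduction below, whereas it is polynomial for $K=1$.

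Both theorems use the same construction. Choose $0<\eta\le1/(4K)$ small enough that $K/(1+5K\eta)>K-\varepsilon$, and an integer $N\ge1+K/\eta$. Fix a series-parallel order, called the *head*.

- A *block of level 1* is a copy of the head.
- A *block of level $\kappa\ge2$* is a copy of the head, followed in series by $N$ blocks of level $\kappa-1$, called its *children*.
- Every block is immediately followed by its own *closing job*.

The project consists of one block of level $K$ and its closing job. All $n$ jobs have $p_i=1$. Put $D_\kappa=nN^\kappa$. The closing job of a block of level $\kappa$ has notice $\kappa D_\kappa$ and never deviates. Head jobs have notice $0$. A *branch* is a sequence of blocks $B_K,\dots,B_1$, starting at level $K$, in which each block is a child of the previous one.

**Lemma 3.** *Suppose that every block $B$, of level $\kappa$, has a vector $\rho^B\ge0$ with sum $D_\kappa$, supported on a chain of its head. Suppose also that the sum of these vectors along any branch belongs to $\Delta$. Then $M^*\ge KD_K$.*

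*Proof.* Let $B$ have level $\kappa$ and closing job $c$, and let $i$ be the first job of its chain. Let $\sigma^-$ be the sum of the vectors of the proper ancestors of $B$, and $\sigma=\sigma^-+\rho^B$. We show by induction on $\kappa$ that $b_{\sigma^-}(i,c)\ge\kappa D_\kappa$.

Apply (3) to the chain of $B$, followed, for each child, by the first job of its chain and its closing job. The induction hypothesis applies to the children with the vector $\sigma$. Hence

$$\Lambda_{\sigma^-}(i,c)\ \ge\ \Lambda_\sigma(i,c)\ \ge\ D_\kappa+N(\kappa-1)D_{\kappa-1}\ =\ \kappa D_\kappa .$$

As $\tau_c=\kappa D_\kappa$, the claim follows. At level $K$ we have $\sigma^-=0$, and Theorem 1 concludes. ∎

Given a block $B$ and $\delta\in\Delta$, let $w$ be the amount by which $\delta$ lengthens the earliest schedule of the head of $B$. Call a child of $B$ *live* if some $\delta'\in\Delta$ agrees with $\delta$ on the head of $B$ and is nonzero inside that child. Let $\nu$ be the number of live children.

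**Lemma 4.** *Suppose that, for every $\delta\in\Delta$ and every block of level $\kappa$, we have $w\le(1+\eta)D_\kappa$, and also $w\le\eta D_\kappa$ or $\nu\le\eta N$. Then $M^*\le(1+5K\eta)D_K$.*

*Proof.* Let $m_\kappa$ be the nominal length of a block of level $\kappa$, and let $e_\kappa=1+4\kappa\eta\le2$. We show that such a block can be executed in any given time slot of length $m_\kappa+e_\kappa D_\kappa$, with all its announcements made during the slot.

Execute the head as early as possible. For $\kappa=1$ this suffices. For $\kappa\ge2$, the live children are known once the head is complete. At that time, assign consecutive slots to the children and their closing jobs, beginning $(\kappa-1)D_{\kappa-1}$ time units later. A live child gets a slot of length $m_{\kappa-1}+e_{\kappa-1}D_{\kappa-1}$ and is executed recursively. Any other child cannot deviate and gets a slot of length $m_{\kappa-1}$.

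Announce at once the closing jobs of the children and all jobs of the non-live children. Their notices are at most $(\kappa-1)D_{\kappa-1}$, so they are respected. Since $(\kappa-1)D_{\kappa-1}\le\eta D_\kappa$, the time used exceeds $m_\kappa$ by at most

$$w+\eta D_\kappa+\frac{\nu}{N}\,e_{\kappa-1}D_\kappa .$$

If $w\le\eta D_\kappa$, this is at most $(e_{\kappa-1}+2\eta)D_\kappa$. If $\nu\le\eta N$, it is at most $(1+4\eta)D_\kappa$. Both bounds are at most $e_\kappa D_\kappa$.

Finally, start the top block at time $0$ and fix its closing job at $m_K+e_KD_K$. The makespan is at most $n+e_KD_K\le(1+5K\eta)D_K$. ∎

*Proof of Theorem 3.* Let the head be a single job, so that the project is a chain. In $\Delta^1$ at most one job deviates, and a head of level $\kappa$ deviates by at most

$$S_\kappa=D_1+\dots+D_\kappa\le(1+\eta)D_\kappa .$$

If a head deviates, none of the children of its block is live. Hence Lemma 4 applies to $\Delta^1$.

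To obtain $\Delta^2$, add for each branch the vector in which the head of $B_\kappa$ deviates by $D_\kappa$ for all $\kappa$, together with the nonnegative vectors below it. Lemma 3 applies to $\Delta^2$.

Consider an interval of the chain in which the highest level of a head is $\kappa$. Each added vector has sum at most $S_\kappa$ on this interval, and $\Delta^1$ attains $S_\kappa$ there. On an interval without heads, all vectors vanish. Thus $L_{\Delta^1}=L_{\Delta^2}$. ∎

*Proof of Theorem 4.* By the PCP theorem (Arora *et al.* 1998), there is a constant $c\in(0,1/2)$ for which the following is NP-hard: given a 3-CNF formula, distinguish the case where it is satisfiable from the case where every assignment falsifies at least a fraction $2c$ of its clauses. We encode local assignments in the manner of (Feige *et al.* 1996).

Choose a constant $R$ so large that $\eta=(1-c)^R$ meets the requirements above. If the formula has $q$ clauses, let $N=q^R$ be the number of ordered $R$-tuples of clauses. By repeating all clauses we may assume $N\ge1+K/\eta$.

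A *label* is a tuple together with an assignment of its variables that satisfies all its clauses. We may assume that every tuple has a label, since otherwise the formula is unsatisfiable. Two labels are *compatible* if they agree on their common variables.

The head is a series of $N$ stages, one per tuple. Each stage consists of parallel jobs, one per label of its tuple. The $N$ children of a block are also indexed by the tuples.

There is one scenario for each sequence of labels $\lambda_K,\dots,\lambda_1$. Its branch is defined by letting $B_{\kappa-1}$ be the child of $B_\kappa$ indexed by the tuple of $\lambda_\kappa$. In the head of $B_\kappa$, the jobs whose labels are compatible with $\lambda_\kappa$ deviate by $D_\kappa/N$. No other job deviates. There are at most $(8^RN)^K$ scenarios, so the construction is polynomial.

*Satisfiable formulas.* Fix a satisfying assignment. In each head, the $N$ labels that it induces form a chain. Let $\rho^B$ equal $D_\kappa/N$ on this chain. Along any branch, the sum of these vectors is dominated by a scenario whose labels are induced by the same assignment. Lemma 3 gives $M^*\ge KD_K$.

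*Far from satisfiable formulas.* Fix $\delta\in\Delta$ and a block of level $\kappa$. Let $S$ be the set of labels whose jobs deviate in its head. Call a tuple *hit* if one of its labels is in $S$, and a clause *covered* if it occurs in a hit tuple. Then $w$ is at most $D_\kappa/N$ times the number of hit tuples, so $w\le D_\kappa$. If at most $(1-c)q$ clauses are covered, then at most $\eta N$ tuples are hit, and $w\le\eta D_\kappa$.

Suppose that more clauses are covered. Choose a global assignment in which every variable occurring in $S$ takes a value given to it by some label of $S$. This assignment falsifies at least $cq$ covered clauses. Each of them is satisfied by a label of $S$, so it contains a variable on which two labels of $S$ disagree.

If a child is live, its tuple has a label compatible with all of $S$. That tuple therefore contains none of these $cq$ clauses, and so $\nu\le(1-c)^RN=\eta N$.

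Lemma 4 now gives $M^*\le M:=(1+5K\eta)D_K$. Since $KD_K>(K-\varepsilon)M$, the theorem follows. ∎

## References

S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, 1998, "Proof verification and the hardness of approximation problems", *Journal of the ACM*, Vol. 45, pp. 501–555.

P. Bendotti, Ph. Chrétienne, P. Fouilhoux, A. Pass-Lanneau, 2021, "Dominance-based linear formulation for the Anchor-Robust Project Scheduling Problem", arXiv:2106.12055.

P. Bendotti, Ph. Chrétienne, P. Fouilhoux, A. Pass-Lanneau, 2023, "The Anchor-Robust Project Scheduling Problem", *Operations Research*, doi:10.1287/opre.2022.2315.

D. Bertsimas and M. Sim, 2004, "The Price of Robustness", *Operations Research*, Vol. 52, pp. 35–53.

N. Bhargava, C. Muise, B. Williams, 2018, "Variable-delay controllability", *Proceedings of IJCAI*.

N. Bhargava and B. Williams, 2019, "Complexity bounds for the controllability of temporal networks with conditions, disjunctions, and uncertainty", arXiv:1901.02307.

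I. Cohen, K. Postek, S. Shtern, 2021, "An adaptive robust optimization model for parallel machine scheduling", arXiv:2102.08677.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy, 1996, "Interactive proofs and the hardness of approximating cliques", *Journal of the ACM*, Vol. 43, pp. 268–292.

P. Morris, 2014, "Dynamic controllability and dispatchability relationships", *Proceedings of CPAIOR*.

P. Morris, N. Muscettola, T. Vidal, 2001, "Dynamic control of plans with temporal uncertainty", *Proceedings of IJCAI*.

A. Pass-Lanneau, P. Bendotti, Ph. Chrétienne, P. Fouilhoux, "Mixed-Integer Programming Formulations for the Anchor-Robust Project Scheduling Problem", extended abstract.

C. Wang, A. S. Estes, J.-P. P. Richard, 2026, "Balancing adaptability and predictability: K-revision multistage stochastic programming", arXiv:2601.12166.
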